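\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\llo}{\underline\lambda}
\newcommand{\lup}{\overline\lambda}

\title{Indirect continuation in shear strength reduction:\\ solvability without monotonicity and sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
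\maketitle

\begin{abstract}
In the indirect continuation for the \textit{shear strength reduction} method, the work $\omega$ of external forces is prescribed and the reduction factor is an unknown. Sysala et al.\ proved that this factor exists and tends to the factor of safety, provided that the problem has a convex potential and the work is monotone in the factor. We remove the monotonicity assumption, which can fail on a single finite element, and we prove solvability without a potential. We then quantify the convergence for discretized Mohr--Coulomb problems with $n$ unknowns. For the associated flow rule and almost every load, the error is $O(\omega^{-2})$ unless the factor of safety is one of finitely many locking values. At those values it lies between $c\,\omega^{-1/2}$ and $C\omega^{-1/(2n)}$. Nongeneric loads are treated by means of the singularity degree, and two-sided bounds are obtained for nonassociated flow. Analytical examples show that the exponents are sharp.
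\end{abstract}

\section{Introduction}\label{sec_intro}

The stability of a slope is usually summarized by one number, the \textit{factor of safety} (FoS). In the \textit{shear strength reduction} (SSR) method \cite{ZHL75,GL99}, the strength parameters of an elasto-plastic (EP) model are divided by a factor $\lambda$, and FoS is the value $\lambda^*$ at which the discrete equilibrium equations $F_\lambda(u)=b$ cease to be solvable.

Loss of solvability is hard to detect numerically. The \textit{indirect continuation} avoids this by prescribing the work $\omega=b^\top u$ and computing $\lambda$ together with $u$. For the limit load problem, its convergence is known even in function spaces \cite{HRS16}. For SSR, a convergent regularization was given in \cite{SHMT21}. The indirect continuation was introduced by Sysala, B\'ere\v s, B\'ere\v sov\'a, Haslinger, Kru\v z\'ik and Luber \cite{S23}; see \cite{SBBL25} for its use in 3D computations. The main result \cite[Theorem~5.5]{S23} states that the extended system is solvable for all $\omega\ge\omega_0$ and that $\lambda\to\lambda^*$ as $\omega\to+\infty$. It needs a convex potential, which excludes nonassociated flow rules. It also needs a coercivity hypothesis and the monotonicity of $b^\top u$ in $\lambda$, neither of which is proved there for the Mohr--Coulomb (MC) model. It gives no rate, and we know of no later work that does.

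The present paper improves this theorem in three directions.

First, we prove solvability without monotonicity and without a potential. The theorem of \cite{S23} follows, with several hypotheses deleted. This matters for the MC model, where the monotonicity fails for an open set of loads on one linear tetrahedron.

Second, we verify the new assumptions for discretized MC problems in 3D, with heterogeneous materials and any dilatancy angle that is positive and at most the friction angle. Only a safe starting value and a finite static safety factor are required. Every solution with work $\omega$ satisfies
\[
\llo-C\omega^{-1/(2n)}\le\lambda\le\lup,
\]
where $n$ is the number of unknowns and $\llo,\lup$ are defined by convex feasibility problems. For associated flow, $\llo=\lambda^*=\lup$ for all but finitely many loads on each ray.

Third, we find the sharp rates for associated flow. Apart from the exceptional loads just mentioned, if $\lambda^*$ is not one of finitely many \textit{locking factors} of the discretization, then
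\[
0\le\lambda^*-\lambda\le C\omega^{-2^d/(2^d-1)},
\]
where $d$ is the singularity degree of the set of limit stresses. Our main result, Theorem~\ref{thm_generic}, is a dichotomy for almost every load. Either $d=1$ and the error is $O(\omega^{-2})$, or $\lambda^*$ is a locking factor and the error is at least $c\,\omega^{-1/2}$. In both cases the continuation curve is single-valued, continuous and monotone for large $\omega$.

Several tools are taken from elsewhere. Solvability rests on the continuation principle of Leray and Schauder \cite{LS34}. The comparison of a nonassociated material with two associated ones goes back to Radenkovic \cite{Ra61}. That the apex of the MC pyramid does not move with $\lambda$ is noted in \cite{SHMT21}. Facial reduction is due to Borwein and Wolkowicz \cite{BW81}, and its use for H\"older error bounds to Sturm \cite{St00}; see also \cite{Lo21}. The generic value $d=1$ comes from known facts on exposed faces \cite{La71,DPW15}.

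Section~\ref{sec_abstract} treats the abstract problem, and Section~\ref{sec_MC} introduces the algebraic MC problem. General and associated flow rules are analyzed in Sections~\ref{sec_general} and~\ref{sec_rates}, respectively. Section~\ref{sec_examples} contains the examples and Section~\ref{sec_conclusion} a summary.

\section{Abstract continuation problem and key assumptions}\label{sec_abstract}

Let $b\in\R^n\setminus\{0\}$, and let $F_\lambda\colon\R^n\to\R^n$ be given for $\lambda\ge\lambda_0$. Set
\[
\mathcal K_\lambda:=\{u\mid F_\lambda(u)=b\},\qquad \mathcal S:=\{(\lambda,u)\mid\lambda\ge\lambda_0,\ u\in\mathcal K_\lambda\}.
\]
As in \cite{S23}, FoS is the supremum $\lambda^*$ of all $\mu$ such that $\mathcal K_\lambda\ne\emptyset$ for every $\lambda\in[\lambda_0,\mu]$. The indirect continuation solves
\begin{equation}\label{ext}
F_\lambda(u)=b,\qquad b^\top u=\omega
\end{equation}
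for $(\lambda,u)$. We write $\psi(\omega)$ for the set of all $\lambda\ge\lambda_0$ that occur in solutions of \eqref{ext}.

Call $\mu\ge\lambda_0$ \textit{safe} if there is $r>0$ such that $(F_\lambda(v)-b)^\top v>0$ whenever $\lambda\in[\lambda_0,\mu]$ and $\|v\|\ge r$. Let $\lambda_-$ be the supremum of the safe values, and let $\lambda_+:=\sup\{\lambda\mid\mathcal K_\lambda\ne\emptyset\}$. Our assumptions are:
\begin{itemize}
\item[$(\mathcal C_1)$] \textit{The mapping $(\lambda,v)\mapsto F_\lambda(v)$ is continuous.}
\item[$(\mathcal C_2)$] \textit{For every $\mu\ge\lambda_0$ there is $C>0$ with $\|v\|\le C(C+F_\lambda(v)^\top v)$ for all $v$ and all $\lambda\in[\lambda_0,\mu]$.}
\item[$(\mathcal C_3)$] \textit{The value $\lambda_0$ is safe.}
\item[$(\mathcal C_4)$] \textit{$\inf\{b^\top u\mid u\in\mathcal K_\lambda\}\to+\infty$ as $\lambda\to+\infty$, where $\inf\emptyset=+\infty$.}
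\end{itemize}
The last one is automatic if $\lambda_+<+\infty$.

We use the Leray--Schauder principle \cite{LS34} in the following form. Let $H\colon[\lambda_0,+\infty)\times\R^n\to\R^n$ be continuous, and let all zeros of $H(\lambda_0,\cdot)$ lie in an open ball on which its Brouwer degree is nonzero. Then $H^{-1}(0)$ has an unbounded connected component that meets $\{\lambda_0\}\times\R^n$.

\begin{theorem}\label{thm_abstract}
Assume $(\mathcal C_1)$--$(\mathcal C_4)$. Then $\lambda_-\le\lambda^*\le\lambda_+$, and the following statements hold.
\begin{itemize}
\item[(a)] $\mathcal S$ has a connected component $\Gamma$ that contains a point $(\lambda_0,u_0)$ and a solution of \eqref{ext} for every $\omega\ge b^\top u_0$.
\item[(b)] $\psi$ is upper semicontinuous with compact values. For every $\mu<\lambda_-$, we have $\psi(\omega)\subset(\mu,\lambda_+]$ for all large $\omega$.
\end{itemize}
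\end{theorem}

\begin{proof}
If $\lambda$ is safe, the linear homotopy between $F_\lambda-b$ and the identity has no zeros on large spheres. So $F_\lambda-b$ has degree one on large balls, and $\mathcal K_\lambda$ is nonempty and bounded. This gives $\lambda_-\le\lambda^*$, while $\lambda^*\le\lambda_+$ is clear. It also gives an unbounded component $\Gamma$ containing a point $(\lambda_0,u_0)$.

For every $\omega$, the closed set $\{(\lambda,u)\in\mathcal S\mid b^\top u\le\omega\}$ is compact. Indeed, $\lambda$ is bounded on it by $(\mathcal C_4)$, and then $u$ is bounded by $(\mathcal C_2)$, since $F_\lambda(u)^\top u=b^\top u$. Hence $b^\top u$ is unbounded from above on the connected set $\Gamma$, which proves (a). The same compactness gives the first part of (b). The second part holds because the solutions with $\lambda\le\mu$ form a bounded set.
\end{proof}

The assumptions of \cite[Theorem~5.5]{S23} read as follows, with $\mathcal J_\lambda(v):=\mathcal I_\lambda(v)-b^\top v$.
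\begin{itemize}
\item[$(\mathcal B_{1,2})$] $F_\lambda=\nabla\mathcal I_\lambda$, where $\mathcal I_\lambda$ is convex and $C^1$, $\mathcal I_\lambda(0)=0$ and $F_\lambda(0)=0$.
\item[$(\mathcal B_3)$] (i) $\mathcal J_{\lambda_0}$ is coercive. (ii) If $\mathcal J_\mu$ is bounded from below, then $\mathcal J_\lambda$ is coercive for $\lambda\in[\lambda_0,\mu)$. (iii) If $\mathcal J_\mu$ is coercive, so is $\mathcal J_{\mu+\epsilon}$ for some $\epsilon>0$.
\item[$(\mathcal B_4)$] Each $\mathcal I_\lambda$ grows at least linearly at infinity.
\item[$(\mathcal B_5)$] $\mathcal I_\lambda(v)$ is nonincreasing in $\lambda$.
\item[$(\mathcal B_6)$] $\mathcal I_\lambda(v)$ is continuous in $(\lambda,v)$.
\item[$(\mathcal B_7)$] $\inf\mathcal J_\lambda\to-\infty$ as $\lambda\to+\infty$.
\item[$(\mathcal B_8)$] $b^\top u_1\le b^\top u_2$ whenever $u_j\in\mathcal K_{\lambda_j}$ and $\lambda_1<\lambda_2$. In $(\mathcal B_8)^+$ the inequality is strict.
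\end{itemize}

\begin{corollary}\label{cor_convex}
Assume only $(\mathcal B_{1,2})$, $(\mathcal B_3)$\textup{(i),(ii)}, $(\mathcal B_4)$, $(\mathcal B_6)$ and $(\mathcal B_7)$. Then \eqref{ext} is solvable for every $\omega\ge\omega_0:=\min\{b^\top u\mid u\in\mathcal K_{\lambda_0}\}$. Moreover, $\psi(\omega)\subset[\lambda_0,\lambda^*]$, and $\min\psi(\omega)$ is nondecreasing on $[\omega_0,+\infty)$ and tends to $\lambda^*$.
\end{corollary}

\begin{proof}
Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients \cite[Theorem~25.7]{Ro70}. This gives $(\mathcal C_1)$.

Let $\Phi_\lambda$ stand for $\mathcal I_\lambda$ or $\mathcal J_\lambda$, and let $\Phi_\mu$ be coercive. By $(\mathcal B_6)$, there is $r>0$ such that $\Phi_\lambda\ge1$ on the sphere of radius $r$ for all $\lambda$ near $\mu$. By convexity and $\Phi_\lambda(0)=0$,
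\[
\nabla\Phi_\lambda(v)^\top v\ge\Phi_\lambda(v)\ge\|v\|/r\qquad\text{for }\|v\|\ge r .
\]
A finite covering argument now gives $(\mathcal C_2)$ and $(\mathcal C_3)$. With $(\mathcal B_3)$(ii), it also shows that all values below a solvable one are safe. So $\lambda_-=\lambda^*=\lambda_+$. Since $\mathcal I_\lambda\ge0$, we have $b^\top u\ge-\inf\mathcal J_\lambda$ on $\mathcal K_\lambda$, which gives $(\mathcal C_4)$. Thus Theorem~\ref{thm_abstract} applies, and $\Gamma$ contains the whole convex set $\{\lambda_0\}\times\mathcal K_{\lambda_0}$.

For $\mu\in[\lambda_0,\lambda^*)$, the compact set $\mathcal S\cap\{\lambda\le\mu\}$ has nonempty convex fibers over $[\lambda_0,\mu]$, so it is connected. The values of $b^\top u$ on it form an interval containing $\omega_0$. This proves the monotonicity of $\min\psi$.
\end{proof}

The corollary contains \cite[Theorem~5.5]{S23}. Indeed, $(\mathcal B_8)$ says precisely that $\psi$ is nondecreasing. Under $(\mathcal B_8)^+$, $\psi$ is single-valued, hence continuous by Theorem~\ref{thm_abstract}(b).

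\section{Algebraic Mohr--Coulomb problem}\label{sec_MC}

\subsection{Definition and assumptions}

Let $\mathbb S:=(\R^{3\times3}_{sym})^N$ carry the scalar product $\langle\sigma,\tau\rangle=\sum_iq_i\,\sigma_i:\tau_i$, where $q_i>0$, and the corresponding norm $\|\cdot\|$. The Frobenius norm is denoted by $|\cdot|$, and $M^\circ=\{p\mid\langle p,\xi\rangle\le0\ \forall\xi\in M\}$ is the polar of a cone $M$. Let $B\colon\R^n\to\mathbb S$ be linear and injective, with adjoint $B^\top$.

Each index $i$ carries a positive definite isotropic elasticity tensor $\mathbb D_i$, a cohesion $c_i>0$, and friction and dilatancy angles $\phi_i,\vartheta_i$ with $0<\vartheta_i\le\phi_i<\pi/2$. The model is \textit{associated} if $\vartheta_i=\phi_i$ for all $i$. We put $\|\sigma\|_e^2:=\langle\sigma,\mathbb D^{-1}\sigma\rangle$ and fix $\lambda_0\in(0,1]$.

The SSR method divides $c_i$, $\tan\phi_i$ and $\tan\vartheta_i$ by $\lambda$. The apex $a_i:=c_i\cot\phi_i\,\Id$ is unchanged. With $m=\tan\phi_{i,\lambda}=\lambda^{-1}\tan\phi_i$, let
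\[
K_i(\lambda):=\frac{1+\sin\phi_{i,\lambda}}{1-\sin\phi_{i,\lambda}}=\big(m+\sqrt{1+m^2}\big)^2,
\]
and define $L_i(\lambda)$ in the same way from $\vartheta_i$. Then $1<L_i\le K_i$, and both functions are smooth with negative derivatives. For $K\ge1$, define
\begin{equation}\label{cone}
f_K(\rho):=K\rho_{\max}-\rho_{\min},\qquad R(K):=\{-s(\Id+(K-1)P)\mid s\ge0,\ 0\preceq P\preceq\Id\},
\end{equation}
where $\rho_{\max}$ and $\rho_{\min}$ are the extreme eigenvalues of $\rho$. The function $f_K$ is sublinear, and $R(K)=\{f_K\le0\}$ for $K>1$. The reduced MC yield function is a positive multiple of $f_{K_i(\lambda)}(\sigma_i-a_i)$.

Given $\lambda$ and $v$, the stress $\sigma$, the shifted stress $\rho:=\sigma-a$ and the plastic strain $p$ are defined by
\begin{equation}\label{law}
Bv=\mathbb D^{-1}\sigma+p,\quad p_i\in\gamma_i\,\partial f_{L_i(\lambda)}(\rho_i),\quad\gamma_i\ge0,\quad f_{K_i(\lambda)}(\rho_i)\le0,\quad\gamma_if_{K_i(\lambda)}(\rho_i)=0.
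\end{equation}
This is the standard implicit return mapping. It has exactly one solution $\sigma$ for every strain \cite[Section~4]{SCL17}. We set $F_\lambda(v):=B^\top\sigma$ and
\[
R_\lambda:=\prod_iR(K_i(\lambda)),\qquad Q_\lambda:=\prod_iR(L_i(\lambda))\subset R_\lambda,\qquad h:=B^\top a,\qquad g:=b-h.
\]
Both cones shrink as $\lambda$ grows, and equilibrium reads $B^\top\rho=g$. Define
\[
\llo:=\sup\{\lambda>0\mid g\in\inter B^\top Q_\lambda\},\qquad\lup:=\sup\{\lambda>0\mid g\in B^\top R_\lambda\}.
\]
We call the load $b$ \textit{admissible} if $\lambda_0<\llo$ and $\lup<+\infty$. This forces $b\ne0$.

\begin{remark}
(EP interpretation.) The indices $i$ are quadrature points with weights $q_i$, and $B$ is the strain operator of a finite element space without rigid motions. The associated case is the problem of \cite[Section~6]{S23}, with
\begin{equation}\label{potential}
\mathcal I_\lambda(v)=\max_{\tau\in a+R_\lambda}\big\{\langle\tau,Bv\rangle-\tfrac12\|\tau\|_e^2\big\}.
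\end{equation}
The number $\lup$ is the discrete static safety factor, cf.\ \cite{SHMT21}. The inequality $\lambda_0<\llo$ is the usual safe load condition at $\lambda_0$, for the material with apex $a_i$ and friction angle $\vartheta_i$.
\end{remark}

Below, reduction factors range over a compact subinterval of $(0,+\infty)$. The letters $c,C$ denote positive constants that may depend on this interval and on the data, including $B$ and $b$, but not on $\lambda$, $v$ or $\omega$. We often use that linear maps commute with relative interiors of convex sets \cite[Theorem~6.6]{Ro70}.

We also use standard facts on semialgebraic sets \cite{BCR98,vdD98}. They are stable under first-order definitions, and they admit semialgebraic selections and finite $C^2$ stratifications. Their components are semialgebraic and path connected. A semialgebraic function on an interval is continuous, and constant or strictly monotone, near each endpoint. The union of a semialgebraic one-parameter family of sets of dimension at most $k$ has dimension at most $k+1$.

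\subsection{Auxiliary results}

Part (c) of the first lemma is a quadratic growth property of a kind known for spectral functions \cite{CDZ17}. We give a direct proof.

\begin{lemma}\label{lem_cone}
Let $1\le K'<K$.
\begin{itemize}
\item[(a)] If $\rho\in R(K)$, then $\dist(\rho,R(K'))\le(K-K')|\rho|$.
\item[(b)] If $\rho\in R(K')$, then $R(K)$ contains the ball with center $\rho$ and radius $c(K-K')|\rho|$, where $c$ depends only on an upper bound for $K$. Consequently,
\[
-\rho:p\ge c(K-K')|\rho||p|\qquad\text{for all }p\in R(K)^\circ.
\]
\item[(c)] If $0\ne z\in R(K)^\circ$, then $R(K)\cap z^\perp$ is polyhedral, and there is $C=C(z,K)$ with
\[
\dist(\rho,R(K)\cap z^\perp)^2\le C|\rho|\,(-z:\rho)\qquad\text{for all }\rho\in R(K).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace $K$ by $K'$ in the representation \eqref{cone} of $\rho$, and use $s|P|\le\sqrt3\,s\le|\rho|$.

(b) We have $f_K(\rho)\le(K-K')\rho_{\max}\le-(K-K')|\rho|/(\sqrt3K')$, and $f_K$ is $(K+1)$-Lipschitz.

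(c) Work in an eigenbasis of $z$, with eigenvalues $z_j$, and write $\rho$ as in \eqref{cone}. Then $-z:\rho=s(\Delta_0+(K-1)\Delta)$, where
\[
\Delta_0=\sum_{z_j>0}z_j-K\sum_{z_j<0}|z_j|,\qquad\Delta=\sum_{z_j>0}z_jP_{jj}+\sum_{z_j<0}|z_j|(1-P_{jj})\ge0.
\]
Since $\Delta$ vanishes for some $P$, we have $\Delta_0\ge0$. If $\Delta_0>0$, the face is $\{0\}$ and $|\rho|\le Cs\le C(-z:\rho)$.

If $\Delta_0=0$, then $z$ has eigenvalues of both signs, so at most one $z_j$ vanishes. Let $P'$ be diagonal, with $P'_{jj}$ equal to $0$, $1$ or $P_{jj}$ according to whether $z_j>0$, $z_j<0$ or $z_j=0$. The inequalities $(P^2)_{jj}\le P_{jj}$ and $((\Id-P)^2)_{jj}\le1-P_{jj}$ control the rows and columns of $P-P'$ with $z_j\ne0$. These contain all its nonzero entries, so $|P-P'|^2\le C\Delta$. The matrix $\rho'=-s(\Id+(K-1)P')$ lies in $R(K)\cap z^\perp$, and $|\rho-\rho'|^2\le Cs^2\Delta\le C|\rho|(-z:\rho)$. In particular, the face consists of the matrices $\rho'$, so it has at most two generators.
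\end{proof}

\begin{lemma}\label{lem_law}
The solution of \eqref{law} satisfies $\rho\in R_\lambda$, $p\in Q_\lambda^\circ$ and $\langle\rho,p\rangle\ge0$, with equality in the associated case. Moreover,
\begin{equation}\label{dissip}
F_\lambda(v)^\top v\ge\|\sigma\|_e^2+c\|p\|.
\end{equation}
The mapping $(\lambda,v)\mapsto F_\lambda(v)$ is semialgebraic, and $(\mathcal C_1)$ and $(\mathcal C_2)$ hold.
\end{lemma}

\begin{proof}
By sublinearity, the inclusion in \eqref{law} means that $p_i:\xi\le\gamma_if_{L_i}(\xi)$ for all $\xi$, with equality at $\xi=\rho_i$. Hence $p\in Q_\lambda^\circ$, $\tr p_i=\gamma_i(L_i-1)$, and
\[
\rho_i:p_i=\gamma_i\big(f_{L_i}(\rho_i)-f_{K_i}(\rho_i)\big)=\gamma_i(L_i-K_i)\rho_{i,\max}\ge0.
\]
Lemma~\ref{lem_cone}(b), applied to $-a_i\in R(1)$, gives $\langle a,p\rangle\ge c\|p\|$. Now \eqref{dissip} follows from
\[
F_\lambda(v)^\top v=\langle\sigma,Bv\rangle=\|\sigma\|_e^2+\langle\rho,p\rangle+\langle a,p\rangle .
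\]
It implies $(\mathcal C_2)$, because $\|v\|\le C(\|\sigma\|_e+\|p\|)$. It also shows that $\sigma$, $p$ and $\gamma$ are locally bounded in $(\lambda,v)$. The relations \eqref{law} are closed and semialgebraic, and they determine $\sigma$ uniquely. So $\sigma$ is continuous and semialgebraic in $(\lambda,v)$.
\end{proof}

For $A\subset\{1,\dots,N\}$, let $Y_A:=\{B^\top\eta\mid\eta_i=0\text{ for }i\notin A\}$. The set of \textit{exceptional loads} is
\[
\mathcal E:=\bigcup\{h+Y_A\mid A\text{ such that }h\notin Y_A\}.
\]
It is a finite union of affine subspaces that miss the origin. So every line through the origin meets $\mathcal E$ in finitely many points. For a gravity load, only finitely many specific weights are exceptional.

\begin{lemma}\label{lem_exc}
Let $b\notin\mathcal E$, $\mu>\lambda_0$, $\rho\in R_\mu$ and $B^\top\rho=g$. Then there are $\eta\in\mathbb S$ and $\kappa>0$ such that
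\[
B^\top\eta=b,\qquad\rho+\kappa(\mu-\lambda)\eta\in R_\lambda\quad\text{for all }\lambda\in[\lambda_0,\mu].
\]
Moreover, $g\in\inter B^\top R_\lambda$ for all $\lambda<\mu$.
\end{lemma}

\begin{proof}
Let $A=\{i\mid\rho_i\ne0\}$. Then $b\in h+Y_A$. Since $b\notin\mathcal E$, we get $h\in Y_A$ and hence $b\in Y_A$. Choose $\eta$ supported in $A$ with $B^\top\eta=b$, and apply Lemma~\ref{lem_cone}(b).

For $\lambda\in[\lambda_0,\mu)$, it follows that $g+tb\in B^\top R_\lambda$ with $t=\kappa(\mu-\lambda)>0$. Also $-h\in\inter B^\top R_\lambda$, because $-a\in\inter R_\lambda$ and $B^\top$ is onto. Hence $(1+t)g=(g+tb)-th$ is an interior point of the cone $B^\top R_\lambda$. Smaller $\lambda$ are covered by monotonicity.
\end{proof}

\section{Indirect continuation for a general flow rule}\label{sec_general}

The key step is the following a priori estimate. It involves
\[
r_\lambda(v):=\dist(Bv,Q_\lambda^\circ)+\max\{0,-g^\top v\}.
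\]

\begin{lemma}\label{lem_cascade}
Let $b$ be admissible. Then $\|v\|\le C(\llo-\lambda)^{-n}r_\lambda(v)$ for all $v\in\R^n$ and $\lambda\in[\lambda_0,\llo)$.
\end{lemma}

\begin{proof}
Put $\delta=\llo-\lambda$. We claim that every subspace $V\ne\{0\}$ has a proper subspace $V'$, independent of $\lambda$, such that
\begin{equation}\label{step}
\dist(v,V')\le C\delta^{-1}r_\lambda(v)\qquad\text{for all }v\in V.
\end{equation}

Let $A$ be the set of indices $i$ for which $(Bv)_i$ does not vanish identically on $V$. It is nonempty because $B$ is injective. For $\mu<\llo$, choose $\rho^\mu\in\inter Q_\mu$ with $B^\top\rho^\mu=g$. All its components are nonzero. Replace those outside $A$ by zero. Set $t^\mu=0$ if $g\perp V$, and $t^\mu=1$ otherwise. Then $(\rho^\mu,t^\mu)\ne0$ and $\langle\rho^\mu,Bv\rangle=t^\mu g^\top v$ on $V$. Normalize these pairs and pass to a limit along a sequence $\mu\uparrow\llo$. We obtain $(\rho,t)\ne0$ with
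\[
\rho\in Q_{\llo},\qquad t\ge0,\qquad\langle\rho,Bv\rangle=t\,g^\top v\quad\text{for all }v\in V.
\]
Here $\rho$ is supported in $A$, and $t=0$ if $g\perp V$. Therefore the seminorm
\[
\pi(v):=\sum_i|\rho_i|\,|(Bv)_i|+t\,|g^\top v|
\]
does not vanish identically on $V$. Let $V'$ be its kernel in $V$.

For $v\in V$, let $z$ be the projection of $Bv$ onto $Q_\lambda^\circ$. By Lemma~\ref{lem_cone}(b),
\[
c\,\delta\sum_i|\rho_i||z_i|+t\,g^\top v\le\langle\rho,Bv-z\rangle\le Cr_\lambda(v).
\]
Since $|g^\top v|\le g^\top v+2r_\lambda(v)$ and $\|Bv-z\|\le r_\lambda(v)$, this gives $\pi(v)\le C\delta^{-1}r_\lambda(v)$. Now \eqref{step} follows from the equivalence of norms on $V/V'$.

The claim yields a chain $\R^n=V_0\supsetneq\dots\supsetneq V_k=\{0\}$ with $k\le n$. Let $v^0=v$, and let $v^{j+1}$ be the projection of $v^j$ onto $V_{j+1}$. The function $r_\lambda$ is Lipschitz, uniformly in $\lambda$. So by \eqref{step}, both $\|v^j-v^{j+1}\|$ and $r_\lambda(v^{j+1})$ are at most $C\delta^{-1}r_\lambda(v^j)$. Summation over $j$ completes the proof.
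\end{proof}

\begin{theorem}\label{thm_general}
Let $b$ be admissible. Then $(\mathcal C_1)$--$(\mathcal C_4)$ hold and $\llo\le\lambda^*\le\lup$. Moreover:
\begin{itemize}
\item[(a)] The system \eqref{ext} is solvable for all $\omega\ge b^\top u_0$, for some $u_0\in\mathcal K_{\lambda_0}$. In the associated case it is solvable for all $\omega\ge\omega_0$.
\item[(b)] Every solution of \eqref{ext} satisfies $\omega>0$ and
\begin{equation}\label{universal}
\llo-C\omega^{-1/(2n)}\le\lambda\le\lup.
\end{equation}
\item[(c)] There is a continuous path in $\mathcal S$ that starts at $(\lambda_0,u_0)$ and whose tail is parametrized by $\omega\to+\infty$. Along it, $\lambda$ is eventually monotone and converges to a point of $[\llo,\lup]$.
\item[(d)] If $b\notin\mathcal E$, then $\llo\ge\chi\lup$, where $\chi=\min_i\tan\vartheta_i/\tan\phi_i$. In particular, $\llo=\lambda^*=\lup$ in the associated case.
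\end{itemize}
\end{theorem}

\begin{proof}
Any solution has $g\in B^\top R_\lambda$. So $\lambda_+\le\lup$, and $(\mathcal C_4)$ holds. Next, let $\lambda\in[\lambda_0,\llo)$ and $(F_\lambda(v)-b)^\top v\le0$. Since $F_\lambda(v)-b=B^\top\rho-g$, Lemma~\ref{lem_law} gives
\[
g^\top v\ge\langle\rho,Bv\rangle\ge\langle\sigma-a,\mathbb D^{-1}\sigma\rangle\ge\tfrac12\|\sigma\|_e^2-\tfrac12\|a\|_e^2 .
\]
Thus $-g^\top v\le C$ and $\|\sigma\|\le C(1+\|v\|^{1/2})$. As $Bv-\mathbb D^{-1}\sigma\in Q_\lambda^\circ$, we get $r_\lambda(v)\le C(1+\|v\|^{1/2})$. Lemma~\ref{lem_cascade} then yields
\begin{equation}\label{apriori}
\|v\|\le C(\llo-\lambda)^{-2n}.
\end{equation}
Hence all values in $[\lambda_0,\llo)$ are safe, and Theorem~\ref{thm_abstract} applies. In the associated case $\mathcal K_{\lambda_0}$ is convex by \eqref{potential}. This proves (a).

For a solution, \eqref{dissip} gives $\omega\ge\|\sigma\|_e^2>0$. Statement (b) follows from \eqref{apriori} and $\omega\le\|b\|\|u\|$.

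The component $\Gamma$ is semialgebraic and path connected. Choose a semialgebraic selection $\omega\mapsto(\lambda_\omega,u_\omega)\in\Gamma$ of solutions of \eqref{ext}. For large $\omega$, it is continuous and $\lambda_\omega$ is monotone. Joining it to $(\lambda_0,u_0)$ inside $\Gamma$ proves (c).

Finally, let $b\notin\mathcal E$. By Lemma~\ref{lem_exc}, $g\in\inter B^\top R_\lambda$ for every $\lambda<\lup$. Since $R_\lambda\subset Q_{\chi\lambda}$, (d) follows.
\end{proof}

\section{Convergence rates for the associated flow rule}\label{sec_rates}

In this section the model is associated, and $b\notin\mathcal E$ is admissible. Thus $\llo=\lambda^*=\lup$. Let
\[
G_\lambda:=B^\top R_\lambda,\qquad\Sigma_\lambda:=\{\rho\in R_\lambda\mid B^\top\rho=g\},\qquad W(\lambda):=\min_{\rho\in\Sigma_\lambda}\tfrac12\|a+\rho\|_e^2 .
\]
The function $W$ is nondecreasing, and it is finite for $\lambda<\lambda^*$. An interior point of $R_{\lambda^*}$ belongs to $R_\lambda$ for some $\lambda>\lambda^*$. Therefore
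\begin{equation}\label{notint}
g\notin\inter G_{\lambda^*}.
\end{equation}

\subsection{Limit stresses and locking factors}

Let $A(\lambda)$ be the set of indices $i$ such that $(Bv)_i\ne0$ for some $v$ with $Bv\in R_\lambda^\circ$. This set grows with $\lambda$. We call $\lambda$ a \textit{locking factor} if $A(\mu)\ne A(\lambda)$ for all $\mu<\lambda$. There are at most $N$ locking factors. They depend only on $B$ and the friction angles.

\begin{remark}
(EP interpretation.) The vectors $v$ with $Bv\in R_\lambda^\circ$ are the discrete mechanisms compatible with the flow rule. At a locking factor, such a mechanism can for the first time deform a point that the discretization had kept rigid.
\end{remark}

\begin{lemma}\label{lem_lock}
If $\lambda^*$ is not a locking factor, then $\Sigma_{\lambda^*}\ne\emptyset$.
\end{lemma}

\begin{proof}
Choose $\mu<\lambda^*$ with $A(\mu)=A(\lambda^*)=:A$. The cones $R(K)^\circ$ are pointed. So, by adding mechanisms, we find $z=Bv_0\in R_\mu^\circ$ with $z_i\ne0$ exactly for $i\in A$. By Lemma~\ref{lem_cone}(b), these $z_i$ are interior points of $R(K_i(\lambda^*))^\circ$.

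For $\lambda\in(\mu,\lambda^*)$, choose $\rho^\lambda\in\Sigma_\lambda$. The same lemma gives
\[
-g^\top v_0=-\langle\rho^\lambda,z\rangle\ge c(\lambda-\mu)\sum_{i\in A}|\rho_i^\lambda| .
\]
Hence, along a sequence $\lambda\uparrow\lambda^*$, the part of $\rho^\lambda$ supported in $A$ converges to some $\rho'\in R_{\lambda^*}$. Since subspaces are closed, $g-B^\top\rho'\in Y_{A^c}$, where $A^c$ is the complement of $A$.

It remains to show that $Y_{A^c}$ equals the convex cone $Y:=\{B^\top\rho\mid\rho\in R_{\lambda^*},\ \rho_i=0\text{ for }i\in A\}$. Let $v\in Y^\circ$. Then $(Bv)_i\in R(K_i(\lambda^*))^\circ$ for $i\notin A$, so $B(v+sv_0)\in R_{\lambda^*}^\circ$ for large $s$. By the definition of $A(\lambda^*)$, we get $(Bv)_i=0$ for $i\notin A$, that is, $v\perp Y_{A^c}$. By the bipolar theorem, $Y$ is dense in $Y_{A^c}$. A dense convex subset of a finite-dimensional space is the whole space.
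\end{proof}

\subsection{Rates in terms of the singularity degree}

Let $\Sigma_{\lambda^*}\ne\emptyset$. A \textit{facial reduction} of length $d$ is a chain $R_{\lambda^*}=\mathcal F_0\supsetneq\dots\supsetneq\mathcal F_d$ with
\begin{equation}\label{FR}
\mathcal F_k=\mathcal F_{k-1}\cap(Bw_k)^\perp,\qquad Bw_k\in\mathcal F_{k-1}^\circ,\qquad g^\top w_k=0,\qquad\Sigma_{\lambda^*}\cap\ri\mathcal F_d\ne\emptyset .
\end{equation}
Each $\mathcal F_k$ contains $\Sigma_{\lambda^*}$. Such chains exist: as long as $g\notin\ri B^\top\mathcal F_{k-1}$, a proper supporting hyperplane of this cone at $g$ provides $w_k$. The least length $d$ is the \textit{singularity degree}. The vectors $w_k$ are linearly independent, so $d\le n$. By \eqref{notint}, $d\ge1$.

The next lemma carries Sturm's error bound \cite{St00} over to MC cones, by his method.

\begin{lemma}\label{lem_eb}
On every bounded subset of $\{\rho\mid B^\top\rho=g\}$,
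\[
\dist(\rho,\Sigma_{\lambda^*})\le C\dist(\rho,R_{\lambda^*})^{2^{-d}}.
\]
\end{lemma}

\begin{proof}
The polar of a product of cones is the product of the polars. So, by induction and Lemma~\ref{lem_cone}(c), each $\mathcal F_k$ is a product of cones that are polyhedral or equal to $R(K_i(\lambda^*))$.

Let $e_k=\dist(\rho,\mathcal F_k)$, and let $\rho'$ be the projection of $\rho$ onto $\mathcal F_{k-1}$. Since $\langle\rho,Bw_k\rangle=0$, we have $-\langle\rho',Bw_k\rangle\le Ce_{k-1}$. Each term $-\rho'_i:(Bw_k)_i$ is nonnegative, so it obeys the same bound. On the MC factors, apply Lemma~\ref{lem_cone}(c). On a polyhedral factor $M$ with $z\in M^\circ$, use $\dist(\xi,M\cap z^\perp)\le C(-z:\xi)$ for $\xi\in M$, which follows by expanding $\xi$ in generators of $M$. We obtain $e_k\le Ce_{k-1}^{1/2}$, and hence $e_d\le Ce_0^{2^{-d}}$.

Fix $\bar\rho\in\Sigma_{\lambda^*}\cap\ri\mathcal F_d$. On $\ker B^\top$, the distances to $\spn\mathcal F_d$ and to $\ker B^\top\cap\spn\mathcal F_d$ are equivalent seminorms. Applying this to $\rho-\bar\rho$, we find $\tilde\rho\in\spn\mathcal F_d$ with $B^\top\tilde\rho=g$ and $\|\rho-\tilde\rho\|\le Ce_d$. Write $\tilde\rho=\rho''+\xi$ with $\rho''\in\mathcal F_d$, $\xi\in\spn\mathcal F_d$ and $\|\xi\|\le Ce_d$. As $\bar\rho\in\ri\mathcal F_d$, we have $\xi+t\bar\rho\in\mathcal F_d$ for $t=C\|\xi\|$. Then $(\tilde\rho+t\bar\rho)/(1+t)$ lies in $\Sigma_{\lambda^*}$, at distance at most $Ce_d$ from $\rho$.
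\end{proof}

We now relate the work to the energy $W$. Let $(\lambda,u)$ solve \eqref{ext}, with stress $\sigma=a+\rho$ and plastic strain $p$. By Lemma~\ref{lem_law}, $\langle\rho,p\rangle=0$, $p\in R_\lambda^\circ$ and $\|p\|\le C\omega$. Hence, for every $\xi\in\mathbb S$,
\begin{equation}\label{key}
\begin{split}
\tfrac12\|a+\xi\|_e^2-\tfrac12\|\sigma\|_e^2&\ge\langle\xi-\rho,\mathbb D^{-1}\sigma\rangle=(B^\top\xi-g)^\top u-\langle\xi,p\rangle\\
&\ge(B^\top\xi-g)^\top u-C\omega\dist(\xi,R_\lambda).
\end{split}
\end{equation}
In particular, $\rho$ is the unique minimizer $\rho_\lambda$ in the definition of $W(\lambda)$.

\begin{theorem}\label{thm_degree}
Let $\Sigma_{\lambda^*}\ne\emptyset$, which holds whenever $\lambda^*$ is not a locking factor. Let $d$ be the singularity degree.
\begin{itemize}
\item[(a)] Every solution of \eqref{ext} satisfies $0\le\lambda^*-\lambda\le C\omega^{-2^d/(2^d-1)}$.
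\item[(b)] If $\mathcal K_{\lambda^*}\ne\emptyset$, then $\psi(\omega)=\{\lambda^*\}$ for all large $\omega$.
\item[(c)] Suppose that $W(\lambda^*)-W(\mu)\ge c(\lambda^*-\mu)^{2^{-d}}$ for all $\mu<\lambda^*$ near $\lambda^*$. Then every solution with large $\omega$ also satisfies $\lambda^*-\lambda\ge c\,\omega^{-2^d/(2^d-1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\alpha=2^{-d}$ and $\delta=\lambda^*-\lambda$. The minimizers $\rho_\lambda$ are bounded, since $W(\lambda)\le W(\lambda^*)$. By Lemmas~\ref{lem_cone}(a) and~\ref{lem_eb}, $\dist(\rho_\lambda,\Sigma_{\lambda^*})\le C\delta^\alpha$. Therefore
\begin{equation}\label{holder}
W(\lambda^*)-W(\lambda)\le C\delta^\alpha .
\end{equation}
Apply Lemma~\ref{lem_exc} to $\rho_{\lambda^*}$, and take $\xi=\rho_{\lambda^*}+\kappa\delta\eta\in R_\lambda$ in \eqref{key}. Since $B^\top\xi-g=\kappa\delta b$, we get
\begin{equation}\label{upper}
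\kappa\,\delta\,\omega\le W(\lambda^*)-W(\lambda)+C\delta .
\end{equation}
For $\delta>0$, \eqref{holder} and \eqref{upper} give $\omega\le C\delta^{\alpha-1}$. This is (a).

Next, take $\xi=\rho_\mu$ in \eqref{key}, where $\lambda_0\le\mu<\lambda$. By Lemma~\ref{lem_cone}(a),
\begin{equation}\label{lower}
W(\lambda)-W(\mu)\le C\omega(\lambda-\mu).
\end{equation}
If $\mathcal K_{\lambda^*}\ne\emptyset$, then \eqref{lower} for one fixed solution at $\lambda^*$ gives $W(\lambda^*)-W(\mu)\le C(\lambda^*-\mu)$. By \eqref{upper}, the work of all solutions with $\lambda<\lambda^*$ is then bounded. This proves (b).

The hypothesis of (c) contradicts this linear bound, so in that case all solutions have $\delta>0$. By (a), $\delta$ is small for large $\omega$. Take $\mu=\lambda^*-M\delta$ with a large fixed $M$. By \eqref{holder},
\[
W(\lambda)-W(\mu)\ge c(M\delta)^\alpha-C\delta^\alpha\ge\delta^\alpha .
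\]
Now \eqref{lower} gives $\omega\ge c\,\delta^{\alpha-1}$, which is (c).
\end{proof}

These constants depend on the discretization. The same argument gives a weaker rate with an explicit constant that involves neither $n$ nor $N$.

\begin{proposition}\label{prop_explicit}
Let $(\lambda,u)$ solve \eqref{ext}, let $\mu>\lambda$, and let $\tau\in a+\Sigma_\mu$. Suppose that $\tau_{i,\max}\le(1-\theta)c_i\cot\phi_i$ for all $i$, where $0<\theta\le1$. Then
\[
1-\frac\lambda\mu\le\frac{\|\tau\|_e^2}{\theta\,\omega}.
\]
\end{proposition}

\begin{proof}
Define $t>1$ by $1-1/t=\theta(1-\lambda/\mu)$, and let $\xi=t\tau-a=t(\tau-a)+(t-1)a$. Write $K=K_i(\lambda)$ and $K'=K_i(\mu)$. The function $\lambda(K_i(\lambda)-1)=2\tan\phi_i\,(m+\sqrt{1+m^2})$ decreases in $\lambda$, so $K-K'\ge(1-\lambda/\mu)(K-1)$. Hence
\[
f_K(\xi_i)\le c_i\cot\phi_i\,\big[-t\theta(K-K')+(t-1)(K-1)\big]\le0 .
\]
Thus $\xi\in R_\lambda$ and $B^\top\xi-g=(t-1)b$. By \eqref{key} and $\|\sigma\|_e\le\|\tau\|_e$, we obtain $(t-1)\omega\le\langle t\tau-\sigma,\mathbb D^{-1}\sigma\rangle\le t\|\tau\|_e^2$.
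\end{proof}

\subsection{Generic loads}

For a convex cone $G\subset\R^n$, let $\mathcal N(G)$ be the set of points of $G\cap\partial G$ that lie in $\ri(G\cap w^\perp)$ for no $w\in G^\circ\setminus\{0\}$. For $w\in G_{\lambda^*}^\circ$ we have $\ri(G_{\lambda^*}\cap w^\perp)=B^\top\ri(R_{\lambda^*}\cap(Bw)^\perp)$. Together with \eqref{notint}, this gives
\begin{equation}\label{d1}
g\in G_{\lambda^*}\setminus\mathcal N(G_{\lambda^*})\quad\Longrightarrow\quad d=1,
\end{equation}
as in \cite[Theorem~4.1]{DPW15}. The following lemma is the semialgebraic case of Larman's theorem on relative boundaries of faces \cite{La71}. We include a short proof.

\begin{lemma}\label{lem_larman}
If $G\subset\R^n$ is a semialgebraic convex cone with nonempty interior, then $\dim\mathcal N(G)\le n-2$.
\end{lemma}

\begin{proof}
Suppose not. Stratifying $\partial G$, we find a $C^2$ hypersurface $U\subset\mathcal N(G)$ that is open in $\partial G$. Let $\nu$ be its outer unit normal. Choose $y\in U$ at which the differential of $\nu$ has maximal rank, and put $w=\nu(y)\in G^\circ$. Supporting hyperplanes at points of $U$ are unique and pass through the origin. So, near $y$, the convex set $G\cap w^\perp$ coincides with $\nu^{-1}(w)$. By the constant rank theorem, this is a $C^1$ manifold without boundary near $y$. The tangent cone of $G\cap w^\perp$ at $y$ is therefore a subspace, which means that $y\in\ri(G\cap w^\perp)$. This contradicts $y\in\mathcal N(G)$.
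\end{proof}

We can now state the main result.

\begin{theorem}\label{thm_generic}
For every associated model there is a semialgebraic set $\mathcal Z\subset\R^n$ of measure zero with the following property. For every admissible $b\notin\mathcal Z$, the mapping $\psi$ is single-valued, continuous and nondecreasing for large $\omega$, and:
\begin{itemize}
\item[(a)] If $\lambda^*$ is not a locking factor, there is $\Lambda\ge0$ such that
\[
\psi(\omega)=\lambda^*-\Lambda\,\omega^{-2}+o(\omega^{-2})\qquad\text{as }\omega\to+\infty .
\]
\item[(b)] If $\lambda^*$ is a locking factor, then for large $\omega$,
\[
c\,\omega^{-1/2}\le\lambda^*-\psi(\omega)\le C\omega^{-1/(2n)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the union of $\mathcal E$ and the following three semialgebraic sets.
\begin{itemize}
\item $\mathcal Z_1=h+\bigcup_{\lambda>0}\mathcal N(G_\lambda)$. By Lemma~\ref{lem_larman}, its dimension is at most $n-1$.
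\item $\mathcal Z_2$ is the union of the sets $h+\partial G_\lambda$ over the finitely many locking factors $\lambda$. It has measure zero.
\item $\mathcal Z_3$ is the set of loads for which $\mathcal K_\lambda$ has more than one element for all $\lambda$ in some open interval. We have $\mathcal K_\lambda=\partial\mathcal I_\lambda^*(b)$, where $\mathcal I^*_\lambda$ is the conjugate of \eqref{potential}. For fixed $\lambda$, this set has at most one element for almost every $b$ \cite[Theorem~25.5]{Ro70}. By Fubini's theorem, $\mathcal Z_3$ has measure zero.
\end{itemize}
Let $b\notin\mathcal Z$ be admissible. If $\mathcal K_{\lambda^*}\ne\emptyset$, then $\psi$ is eventually constant by Theorem~\ref{thm_degree}(b). Let $\mathcal K_{\lambda^*}=\emptyset$. The set of $\lambda$ with several solutions is semialgebraic and contains no interval, so it is finite. Thus $\mathcal K_\lambda=\{u_\lambda\}$ on an interval $(\lambda_1,\lambda^*)$. By Theorem~\ref{thm_general}, the semialgebraic function $\lambda\mapsto b^\top u_\lambda$ is unbounded from above near $\lambda^*$. It is therefore continuous and strictly increasing there. By \eqref{universal}, $\psi$ is its inverse for large $\omega$.

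(a) Lemma~\ref{lem_lock} gives $g\in G_{\lambda^*}$, and $d=1$ by \eqref{d1}. By Theorem~\ref{thm_degree}(a), the semialgebraic function $\omega^2(\lambda^*-\psi(\omega))$ is bounded. Being eventually monotone, it has a limit.

(b) By \eqref{notint} and $b\notin\mathcal Z_2$, the vector $g$ lies outside the closure of $G_{\lambda^*}$. For a solution of \eqref{ext}, Lemma~\ref{lem_cone}(a) and \eqref{dissip} give
\[
0<\dist(g,G_{\lambda^*})\le C\dist(\rho,R_{\lambda^*})\le C(\lambda^*-\lambda)\|\rho\|\le C(\lambda^*-\lambda)(1+\omega^{1/2}).
\]
This is the lower bound. The upper bound is \eqref{universal}.
\end{proof}

\begin{remark}
(EP interpretation.) In case (a) the stresses stay bounded, and the extrapolated value $(4\psi(2\omega)-\psi(\omega))/3$ has error $o(\omega^{-2})$. In case (b) the stresses blow up, and the computed FoS is one of finitely many numbers fixed by the mesh and the friction angles. No decay exponent strictly between $1/2$ and $2$ occurs for a generic load.
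\end{remark}

\section{Analytical examples}\label{sec_examples}

All examples are associated, with $q_i=1$, $\mathbb D_i$ the identity, $\phi_i=\phi=30^\circ$ and $a_i=\Id$. We write $X_i=-\rho_i=\Id-\sigma_i$, $K=K_i(\lambda)$, $m=\lambda^{-1}\tan\phi$, $k=(K-1)/(K+1)$ and $\delta=\lambda^*-\lambda$. A star marks values at $\lambda^*$. The symbol $\asymp$ denotes two-sided bounds, up to constants, for small $\delta$ or large $\omega$.

\begin{example}\label{ex_tet}
Consider one linear tetrahedron with a fixed horizontal face and a force $b$ at the free vertex. After scaling, $N=1$, $n=3$, $Bv=\frac12(v\otimes e_3+e_3\otimes v)$ and $B^\top\sigma=\sigma e_3$. We have $\mathcal E=\{e_3\}$. There are no locking factors, since $Be_3\in R_\lambda^\circ$ for all $\lambda$.

By rotational symmetry, take $b=(\beta,0,1-\zeta)^\top$ with $\beta\ge0$, and let $\zeta>0$. Equilibrium means $Xe_3=(-\beta,0,\zeta)^\top$. By \eqref{cone}, if $-X\in R(K)$, then the principal submatrix with indices $1,3$ has positive eigenvalues with ratio at most $K$. This reads $\sqrt{(X_{11}-\zeta)^2+4\beta^2}\le k(X_{11}+\zeta)$. Equivalently, $\beta\le m\zeta$ and
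\begin{equation}\label{roots}
X_-\le X_{11}\le X_+,\qquad X_\pm=(1+2m^2)\zeta\pm2\sqrt{(1+m^2)(m^2\zeta^2-\beta^2)} .
\end{equation}
Conversely, \eqref{roots} suffices if $X_{12}=0$ and $X_{22}$ lies between the two eigenvalues. So $G_\lambda$ is the circular cone $(g_1^2+g_2^2)^{1/2}\le-mg_3$. For $\beta>0$, we get $\llo=\lup=\zeta\tan\phi/\beta$. The load is admissible when this number exceeds $\lambda_0$, and then $d=1$ by \eqref{d1}.

\textit{Failure of $(\mathcal B_8)$.} Let $\beta=0$, $\zeta=1/10$ and $K<10$, and put $x=1-K/10$. Then \eqref{law} and equilibrium hold with
\[
\sigma=\diag(x,x,\tfrac9{10}),\qquad p=x\diag(-1,-1,2K),\qquad u=(\tfrac9{10}+2Kx)e_3 .
\]
This solution is unique. Indeed, $\sigma$ is unique, and $p=Bu-\sigma$ commutes with $\sigma$ \cite[Lemma~2.1]{SCL17}. This forces $u_1=u_2=0$, and then $\rho:p=0$ determines $u_3$. We find
\[
b^\top u=4.59\ \text{ at }\lambda=1\ (K=3),\qquad b^\top u=3.69\ \text{ at }\lambda=\sqrt{8/3}\ (K=2).
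\]
If a finite convex function on $\R^n$ has a unique minimizer, its small linear perturbations have minimizers close to it. So $(\mathcal B_8)$ fails for all nearby loads and every $\lambda_0\in(0,1]$. Those with $\beta>0$ form an open set of admissible loads, to which Theorem~\ref{thm_general} applies.

\textit{Sharpness of the exponent $2$.} Let $b$ be close to $(\beta_0,0,0)^\top$, where $0<\beta_0<\tan\phi$. Then $\zeta$ is close to $1$. For $\lambda$ near $\lambda^*$, we have $X_->1$, and $1$ lies strictly between the eigenvalues of the submatrix with $X_{11}=X_-$. So the energy is minimized by $X_{11}=X_-$, $X_{22}=1$ and $X_{12}=0$, and
\[
W(\lambda)=\beta^2+\tfrac12(1-\zeta)^2+\tfrac12(X_--1)^2 .
\]
By \eqref{roots}, $W(\lambda^*)-W(\lambda)\asymp\delta^{1/2}$. Theorem~\ref{thm_degree} gives $\lambda^*-\lambda\asymp\omega^{-2}$ on an open set of loads.
\end{example}

\begin{example}\label{ex_chain}
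Every exponent in Theorem~\ref{thm_degree}(a) is attained. The construction adapts the chain of square roots in \cite{St00}. Fix $d\ge1$ and a number $\lambda^*>\lambda_0$, and let $N=d+1$. Put $x_i=(X_{i,11}-X_{i,33})/2$, $y_i=X_{i,13}$ and $y_0=0$. Define $B^\top\rho=g$ by the $n=5N$ independent equations
\begin{gather*}
X_{i,11}+X_{i,33}=2,\qquad X_{i,22}=1,\qquad X_{i,12}=X_{i,23}=0\qquad(1\le i\le N),\\
x_i+y_{i-1}=k^*\quad(1\le i\le d),\qquad x_{d+1}+y_d=k^*/2 .
\end{gather*}
They force $\rho_i\ne0$ for all $i$, so $b=g+h\notin\mathcal E$. Under these equations, the yield conditions are $x_i^2+y_i^2\le k^2$ and the energy is $\sum_i(x_i^2+y_i^2)$. The system is feasible exactly when $k\ge k^*$, so $\lambda^*$ is indeed FoS. For $k=k^*$, necessarily $x_i=k^*$ and $y_i=0$ for $i\le d$. Hence $W(\lambda^*)=(d+\frac14)k^{*2}$.

For $k>k^*$, take $y_i=(k^2-x_i^2)^{1/2}$ for $i\le d$, and $y_{d+1}=0$. Then $y_i^2=k^2-k^{*2}+2k^*y_{i-1}-y_{i-1}^2$, so $y_i\asymp\delta^{2^{-i}}$ for $i\le d$. Therefore
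\begin{equation}\label{gain}
W(\lambda)\le dk^2+(k^*/2-y_d)^2\le W(\lambda^*)-c\,\delta^{2^{-d}}.
\end{equation}

For $j\le d$, the linear form $x_j+y_{j-1}-k^*(X_{j,11}+X_{j,33})/2$ is a combination of the equations with zero right-hand side. So it equals $\langle\rho,Bw_j\rangle$ with $g^\top w_j=0$. It can be written as $y_{j-1}+\frac12(1-k^*)(X_{j,11}-K^*X_{j,33})$. On the part of $R_{\lambda^*}$ where $y_{j-1}=0$, it is nonpositive. It vanishes there exactly when $X_j=\diag(K^*s,t,s)$ with $0\le s\le t\le K^*s$, and then $y_j=0$. Thus $w_1,\dots,w_d$ generate a chain as in \eqref{FR}. The minimizer $\rho_{\lambda^*}$ lies in $\ri\mathcal F_d$, because it has $X_j=\diag(1+k^*,1,1-k^*)$ for $j\le d$ and its last component is interior.

So the singularity degree is at most $d$. By \eqref{holder} and \eqref{gain}, it equals $d$. Theorem~\ref{thm_degree} now gives $\lambda^*-\lambda\asymp\omega^{-2^d/(2^d-1)}$.
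\end{example}

\begin{example}\label{ex_lock}
Fix $n\ge1$ and $\lambda^*>\lambda_0$. Let $N=n$ and $(Bv)_i=\diag(K^*v_i+v_{i+1},0,-v_i)$, where $v_{n+1}=0$. Let all $g_i$ be positive. With $X_{0,11}=0$, equilibrium reads
\[
X_{i,33}-K^*X_{i,11}=g_i+X_{i-1,11}\qquad(1\le i\le n).
\]
The yield condition implies $X_{i,11}\ge0$ and $X_{i,33}\le KX_{i,11}$. Hence
\[
(K-K^*)X_{i,11}\ge g_i+X_{i-1,11}.
\]
This is impossible for $\lambda\ge\lambda^*$. For $\lambda<\lambda^*$, equilibrium is achieved for every positive $g$ by matrices $X_i=\diag(t_i,t_i,Kt_i)$ with $t_i>0$. So $\llo=\lup=\lambda^*$. By induction, every solution has $X_{n,11}\ge g_1(K-K^*)^{-n}$, and \eqref{dissip} gives $\omega\ge c\,\delta^{-2n}$ for small $\delta$. Together with \eqref{universal},
\[
\lambda^*-\lambda\asymp\omega^{-1/(2n)}
\]
on an open set of loads. Thus the exponent $1/(2n)$ in Theorems~\ref{thm_general} and~\ref{thm_generic} is sharp for every $n$. The case $n=1$ shows that the exponent $1/2$ in Theorem~\ref{thm_generic}(b) is attained as well.
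\end{example}

\section{Conclusion}\label{sec_conclusion}

The results extend the convergence theorem of \cite{S23} as follows.
\begin{enumerate}
\item The extended system is solvable without monotonicity of the work and without a potential. The remaining assumptions hold for every discretized MC problem of Section~\ref{sec_MC} with an admissible load.
\item For associated flow and nonexceptional loads, all solutions converge to FoS at an algebraic rate. The worst exponent is $1/(2n)$. Without locking, the guaranteed exponent is $2^d/(2^d-1)$, and it equals $2$ for almost every load.
\item For nonassociated flow, a continuous solution path exists, and the reduction factor converges along it to a point between two convex thresholds.
\end{enumerate}

Some limitations remain. The model is the static one of \cite{S23}, without plastic history, and zero dilatancy is not covered. For nonassociated flow, the limit is located in $[\llo,\lup]$ but not identified. Apart from Proposition~\ref{prop_explicit}, the constants depend on the discretization. A particular gravity load may belong to $\mathcal Z$, in which case one must use Theorems~\ref{thm_general} and~\ref{thm_degree}. Finally, Examples~\ref{ex_chain} and~\ref{ex_lock} prove sharpness among all injective operators $B$; we do not claim that these operators arise from meshes.

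\begin{thebibliography}{99}

\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy, \textit{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BW81} J.~M.~Borwein and H.~Wolkowicz, \textit{Regularizing the abstract convex program}, J. Math. Anal. Appl., 83 (1981), pp.~495--530.

\bibitem{CDZ17} Y.~Cui, C.~Ding, and X.~Zhao, \textit{Quadratic growth conditions for convex matrix optimization problems associated with spectral functions}, SIAM J. Optim., 27 (2017), pp.~2332--2355.

\bibitem{vdD98} L.~van den Dries, \textit{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DPW15} D.~Drusvyatskiy, G.~Pataki, and H.~Wolkowicz, \textit{Coordinate shadows of semidefinite and Euclidean distance matrices}, SIAM J. Optim., 25 (2015), pp.~1160--1178.

\bibitem{GL99} D.~V.~Griffiths and P.~A.~Lane, \textit{Slope stability analysis by finite elements}, G\'eotechnique, 49 (1999), pp.~387--403.

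\bibitem{HRS16} J.~Haslinger, S.~Repin, and S.~Sysala, \textit{A reliable incremental method of computing the limit load in deformation plasticity based on compliance: Continuous and discrete setting}, J. Comput. Appl. Math., 303 (2016), pp.~156--170.

\bibitem{La71} D.~G.~Larman, \textit{On a conjecture of Klee and Martin for convex bodies}, Proc. London Math. Soc. (3), 23 (1971), pp.~668--682.

\bibitem{LS34} J.~Leray and J.~Schauder, \textit{Topologie et \'equations fonctionnelles}, Ann. Sci. \'Ecole Norm. Sup. (3), 51 (1934), pp.~45--78.

\bibitem{Lo21} B.~F.~Louren\c co, \textit{Amenable cones: error bounds without constraint qualifications}, Math. Program., 186 (2021), pp.~1--48.

\bibitem{Ra61} D.~Radenkovic, \textit{Th\'eor\`emes limites pour un mat\'eriau de Coulomb \`a dilatation non standardis\'ee}, C. R. Acad. Sci. Paris, 252 (1961), pp.~4103--4104.

\bibitem{Ro70} R.~T.~Rockafellar, \textit{Convex Analysis}, Princeton University Press, 1970.

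\bibitem{St00} J.~F.~Sturm, \textit{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\bibitem{S23} S.~Sysala, M.~B\'ere\v s, S.~B\'ere\v sov\'a, J.~Haslinger, J.~Kru\v z\'ik, and T.~Luber, \textit{Convex optimization problems inspired by geotechnical stability analysis}, arXiv:2312.12170.

\bibitem{SBBL25} S.~Sysala, M.~B\'ere\v s, S.~B\'ere\v sov\'a, and T.~Luber, \textit{Advanced continuation and iterative methods for slope stability analysis in 3D}, contribution to COMPLAS 2025.

\bibitem{SCL17} S.~Sysala and M.~\v Cerm\'ak, \textit{Subdifferential-based implicit return-mapping operators in Mohr--Coulomb plasticity}, arXiv:1508.07435; published with T.~Ligursk\'y in ZAMM, 97 (2017), pp.~1502--1523.

\bibitem{SHMT21} S.~Sysala, E.~Hrube\v sov\'a, Z.~Michalec, and F.~Tschuchnigg, \textit{Optimization and variational principles for the shear strength reduction method}, Int. J. Numer. Anal. Methods Geomech., 45 (2021), pp.~2388--2407; arXiv:2101.01005.

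\bibitem{ZHL75} O.~C.~Zienkiewicz, C.~Humpheson, and R.~W.~Lewis, \textit{Associated and non-associated visco-plasticity and plasticity in soil mechanics}, G\'eotechnique, 25 (1975), pp.~671--689.

\end{thebibliography}

\end{document}
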